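\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\tU}{\widetilde U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Near-Optimal Regret for a Gang of Bandits\\ on Every Sequence of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the gang of bandits model, every node of a social network hosts a linear contextual bandit, and adjacent nodes have similar parameters. The difficulty of learning depends on the network, but also on which users show up and how often. We determine this difficulty, up to logarithmic factors, for every graph and every sequence of users. It is the value $\Psi$ of a semidefinite program built from the graph Laplacian and the visit counts. We give an algorithm that sees the users one at a time and has regret $\widetilde O(1+\Psi)$ with high probability, even when users and contexts are chosen adaptively. Conversely, on every sequence of users, any algorithm can be forced to suffer expected regret $\Psi/120$, even if it is given the sequence in advance. The gain over earlier bounds can be polynomial. On a simple instance our regret is $\widetilde O(\sqrt T)$, whereas the original bound for GOB.Lin is linear in $T$, and both the best tuned log determinant bound and the minimax regret of the graph are $\Omega(T^{3/4})$.
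\end{abstract}

\section{Introduction}
A recommender system that knows the friendships among its users can apply what it learns from one of them to the others. Cesa-Bianchi, Gentile and Zappella~\cite{gob} formalized this as a \emph{gang of bandits}: each user is a linear contextual bandit, and the unknown parameter vectors vary slowly along the edges of a known graph. Their algorithm, GOB.Lin, has a regret bound governed by the log determinant of a matrix that combines the graph with the observed contexts.

Traffic on such a system is seldom even. A few users return so often that they deserve a model of their own. Others are worth learning about only as a group, and for some the cost of exploring would never be repaid. A log determinant does not make these distinctions. It charges for directions that are too weak to be worth learning, and the bounds built on it price all rounds at one common accuracy. A minimax analysis of the graph does not make them either, since it only describes the worst possible traffic. We therefore ask for more: a single algorithm whose regret, on \emph{every} sequence of users, is close to the best guarantee attainable by an algorithm designed for that sequence.

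We show that such an algorithm exists, and we identify the regret it attains. The answer is the value $\Psi$ of a program that looks for the largest perturbation of the users' preferences that is smooth on the graph and that the given traffic cannot detect. Our upper and lower bounds differ by the power $5/2$ of a logarithm. They hold for all graphs, dimensions, horizons and smoothness levels.

The algorithm is a cascade of learners working at geometrically spaced accuracies. Each round goes to the most accurate learner that can afford it. Each learner finds online the few graph directions that are worth estimating, and treats the others as a perturbation. The main difficulty is to show that greedy routing does nearly as well as routing with hindsight. We do this by writing the spectral potential of the router as an integral over the closed walks of the graph, which turns a question about matrices into one about scalars.

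\section{Related work}\label{s:related}
The closest work is~\cite{gob}, whose Theorem~1 we improve. It applies the analysis of~\cite{aps} to a Laplacian multitask kernel. Later papers give more scalable algorithms~\cite{horde,yang}, sharper confidence intervals for the complete graph~\cite{sessa}, and an extension to nonlinear payoffs with regret $\widetilde O(\tilde d\sqrt T)$, where $\tilde d$ is a normalized log determinant~\cite{wu}. For unrestricted context sets, the strongest general guarantee we can extract from the literature combines online ridge regression~\cite{vovk} with the reduction from bandits to regression of~\cite{fr,fgmz}. We state it as~\eqref{e:sq} below and use it as a second benchmark.

When the context sets are small, better dependence on the dimension is possible: see~\cite{auer,valko,lwz} for oblivious sets and~\cite{jin} for adaptive ones. Related models include spectral bandits, where the nodes are the actions~\cite{kocak}, networks of adversarial bandits without features~\cite{herbster}, and multitask bandits with unequal arrival rates, stochastic contexts and sparse differences between tasks~\cite{huang}. We know of no earlier bound for the gang of bandits that is matched by a lower bound on each sequence of users.

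Several of our tools are borrowed. The sampling distribution is an uncentered form of the log determinant barrier of~\cite{fgmz}, and the update is a variant of the online Newton step~\cite{hak}. The choice of directions is a continuous-time version of the online PCA rule of Karnin and Liberty~\cite{kl}. Sorting rounds by accuracy goes back to~\cite{auer}, and admission by a steep potential to online routing~\cite{aap}; see~\cite{esf} for online allocation with matrix objectives. The measure on closed walks is the Markov loop measure~\cite{lejan}. The reweighting in Lemma~\ref{l:offline} follows the leverage score reweighting of~\cite{cohen}. The lower bound is a form of Assouad's method, and semidefinite programs over Gaussian priors appear in minimax estimation in~\cite{jn}.

\section{Learning model}\label{s:model}
We use the model of~\cite{gob}. The learner knows an undirected graph $G=(V,E)$ on $V=\{1,\dots,n\}$, with Laplacian $L$. Node $i$ holds an unknown vector $u_i\in\R^d$. In round $t=1,\dots,T$ the learner is shown a user $i_t\in V$ and a finite nonempty set $C_t\subset\R^d$ of contexts. It picks $x_t\in C_t$, possibly at random, and observes a payoff $a_t\in[-1,1]$ whose conditional mean is $u_{i_t}^\top x_t$. In particular, $|u_{i_t}^\top x|\le1$ for all $x\in C_t$. The pair $(i_t,C_t)$ may depend on everything that happened before round $t$. We write $\E_t$ for expectation given this past and $(i_t,C_t)$. The regret of round $t$ is
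\[
r_t=\max_{x\in C_t}u_{i_t}^\top x-u_{i_t}^\top x_t\in[0,2].
\]
For vectors $q_1,\dots,q_n$ of any common dimension, let
\[
L(q_1,\dots,q_n)=\sum_{i\in V}\|q_i\|^2+\sum_{(i,j)\in E}\|q_i-q_j\|^2 .
\]
The learner knows $T$ and, like GOB.Lin, a number $S>0$ such that $L(u_1,\dots,u_n)\le S^2$. Contexts have norm at most $1$. A different bound on the norm is absorbed into $S$ by rescaling.

Let $A=I+L$ and $\psi_i=A^{-1/2}e_i$. Let $U\in\R^{dn}$ be the concatenation of the $u_i$, and put $\tU=(A^{1/2}\otimes I_d)U$. Then
\[
u_i=(\psi_i^\top\otimes I_d)\,\tU,\qquad \|\tU\|^2=L(u_1,\dots,u_n)\le S^2 .
\]
We write $|M|$ for the determinant, $M^+$ for the pseudoinverse, $\|v\|_M^2=v^\top Mv$, and $\ln_+y=\ln\max\{1,y\}$. For a diagonal matrix $W\succeq0$, the eigenvalues of $A^{-1/2}WA^{-1/2}=\sum_iW_{ii}\psi_i\psi_i^\top$ are denoted by $\mu_1(W)\ge\dots\ge\mu_n(W)$, and $\mu_{n+1}(W)=0$.

The \emph{traffic} is the matrix $N=\diag(N_1,\dots,N_n)$, where $N_i$ is the number of rounds with $i_t=i$. Our measure of its difficulty is
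\begin{equation}\label{e:psi}
\begin{gathered}
\Psi(N)=\max_{q_1,\dots,q_n\in\R^n}\ \sum_{i\in V}N_i\|q_i\|\qquad\text{subject to}\\
L(q_1,\dots,q_n)\le S^2,\qquad \sum_{i\in V}N_i\,q_iq_i^\top\preceq d^2I,\qquad \max_i\|q_i\|\le1 .
\end{gathered}
\end{equation}
Think of the Gram matrix $Q=[q_i^\top q_j]$ as the covariance of random user preferences. The first constraint makes them smooth. The second says that the traffic reveals only a bounded amount of information in each direction. The third keeps payoffs bounded. The objective is the price of not knowing these preferences. In terms of $Q$, the constraints read $\tr(AQ)\le S^2$, $N^{1/2}QN^{1/2}\preceq d^2I$ and $Q_{ii}\le1$, and the objective is $\sum_iN_i\sqrt{Q_{ii}}$. So~\eqref{e:psi} is a semidefinite program. Our algorithm never has to solve it.

\section{Algorithm and regret analysis}\label{s:alg}
Our algorithm, GOB.Cascade, distributes the rounds among copies of the base learner of Figure~\ref{f:base}. We describe the base learner first.

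\begin{figure}[t]
\centering
\framebox{\parbox{0.95\textwidth}{\small
\begin{algorithmic}
\STATE \textbf{Parameters}: $\Lambda,\eta>0$.\quad \textbf{Init}: $\theta_0=0\in\R^{dn}$, $H_0=\Lambda I_{dn}$.
\FOR{each round $t=1,2,\dots$ handed to this learner}
\STATE Split $\psi_{i_t}=z_t+\rho_t$ by~\eqref{e:flow}, and set $Z_t=z_t^\top\otimes I_d$.
\STATE Let $(\tilde\theta_t,\tilde w_t)$ minimize $\|\theta-\theta_{t-1}\|_{H_{t-1}}^2+2\|w\|^2$ over $\R^{dn}\times\R^d$, subject to $|x^\top(Z_t\theta+w)|\le1$ for all $x\in C_t$. Set $\hat u_t=Z_t\tilde\theta_t+\tilde w_t$.
\STATE Let $p_t$ be a distribution on $C_t$ that maximizes
\[
\E_{x\sim p}[\hat u_t^\top x]+\frac{\eta}{d}\ln\bigl|\E_{x\sim p}[xx^\top]\bigr| ,
\]
the determinant being taken on the linear span of $C_t$.
\STATE Set $\Sigma_t=\E_{x\sim p_t}[xx^\top]$, \ $J_t=d\Sigma_t(I+d\Sigma_t)^{-1}$, \ $H_t=H_{t-1}+Z_t^\top J_tZ_t$.
\STATE Play $x_t\sim p_t$ and observe $a_t$.
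\STATE Set $g_t=d\,(\hat u_t^\top x_t-a_t)(I-J_t)x_t$ \ and \ $\kappa_t=g_t^\top Z_tH_t^{-1}Z_t^\top g_t$.
\STATE Update $\theta_t=\tilde\theta_t-\ind\{\kappa_t\le32d\}\,H_t^{-1}Z_t^\top g_t$.
\ENDFOR
\end{algorithmic}}}
\caption{The base learner.}\label{f:base}
\end{figure}

\begin{figure}[t]
\centering
\framebox{\parbox{0.95\textwidth}{\small
\begin{algorithmic}
\STATE \textbf{Init}: $\ell=\lceil\log_2(32nd^2T(1+S^2)/\delta)\rceil$, \ $j_{\max}=\lceil\log_2T\rceil$, \ $R=1$.
\STATE \textbf{At the start of an epoch}, for $j=1,\dots,j_{\max}$, set $W_j=0\in\R^{n\times n}$,
\[
\eps_j=2^{-j},\quad \tau_j=\ell\eps_j^2/d^2,\quad \Lambda_j=8\ell^3\eps_jR/S^2,\quad \eta_j=\ell^{3/2}\eps_j ,
\]
and give level $j$ a new base learner with parameters $\Lambda_j,\eta_j$.
\STATE \textbf{Each round} $t$ is first sent to level $j_{\max}$. When it reaches level $j$:
\IF{level $j$ has already received $R2^j$ rounds in this epoch}
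\STATE Play any context, double $R$, and start a new epoch.
\ELSIF{$j=0$}
\STATE Play any context.
\ELSIF{$F_{\Lambda_j}(W_j+e_{i_t}e_{i_t}^\top)-F_{\Lambda_j}(W_j)\le\tau_j$}
\STATE \emph{Accept}: add $e_{i_t}e_{i_t}^\top$ to $W_j$ and hand the round to learner $j$.
\ELSE
\STATE \emph{Reject}: add $\omega\,e_{i_t}e_{i_t}^\top$ to $W_j$, where $\omega\in(0,1)$ makes $F_{\Lambda_j}(W_j)$ grow by exactly $\tau_j$, and send the round to level $j-1$.
\ENDIF
\end{algorithmic}}}
\caption{The GOB.Cascade algorithm with confidence parameter $\delta\in(0,1)$.}\label{f:cascade}
\end{figure}

The base learner splits the vector $\psi_{i_t}$ of the current user into a part $z_t$ along which it learns and a residual $\rho_t$ which it ignores. To this end it keeps an $n\times n$ matrix $B$, initially zero, with $0\preceq B\preceq\Lambda I$. Let $\Pi$ be the orthogonal projection onto $\ker(\Lambda I-B)$, the space of saturated directions. In its $t$-th round the learner lets $s$ run through $[t-1,t)$ and sets
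\begin{equation}\label{e:flow}
\rho(s)=(I-\Pi(s))\psi_{i_t},\qquad \dot B(s)=\rho(s)\rho(s)^\top,\qquad \rho_t=\int_{t-1}^t\rho(s)\,ds .
\end{equation}
This evolution is piecewise linear. Indeed, a nonzero $\rho$ lies in the range of $\Lambda I-B$. So $\Lambda I-B-h\rho\rho^\top$ stays positive semidefinite with the same kernel until $h=1/(\rho^\top(\Lambda I-B)^+\rho)$, when the kernel gains one dimension. There are at most $n$ such breakpoints in the life of the learner.

The learner then forms an estimate $\hat u_t$ of $u_{i_t}$, explores around it, and takes a Newton step. It measures errors with the matrix $J_t$, which is $d\Sigma_t$ with its eigenvalues softly capped at $1$. The cap keeps the ignored residual from costing the extra factor $\sqrt d$ that general misspecification costs~\cite{fgmz}.

A base learner pays mainly for the eigenvalues of its traffic that exceed $\Lambda$. The cascade of Figure~\ref{f:cascade} counts these with the potential
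\[
F_\Lambda(W)=\sum_{k=1}^nf\bigl(\mu_k(W)/\Lambda\bigr),\qquad f(y)=\int_0^\infty\min\{1,(ys)^\ell\}\,\frac{e^{-s}}{s}\,ds .
\]
The function $f$ is continuous and increasing. It is exponentially small in $\ell$ for $y\le1/\ell$, and it grows like $\ln y$. A level accepts a round if this raises its potential only slightly. Otherwise it passes the round to a level that is half as accurate and has half the capacity. The budget $R$ is a guess for $\Psi(N)$, and it is doubled whenever a level overflows.

Each round requires eigenvalue computations, one-dimensional integration and root finding, one convex quadratic program, and one concave maximization over a simplex. All of these have size polynomial in $n$, $d$ and $|C_t|$, and we treat them as exact.

\subsection{Regret Analysis}\label{s:analysis}
Our main result is the following pair of theorems. All proofs are in the appendix.

\begin{theorem}\label{t:upper}
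There is a universal constant $c$ such that the following holds. Let GOB.Cascade be run on any graph, with $L(u_1,\dots,u_n)\le S^2$ and with adaptively chosen users and context sets. Then, with probability at least $1-\delta$,
\[
\sum_{t=1}^Tr_t\le c\,\ell^{5/2}\bigl(1+\Psi(N)\bigr),
\]
where $N$ is the realized traffic and $\ell=\lceil\log_2(32nd^2T(1+S^2)/\delta)\rceil$.
\end{theorem}

\begin{theorem}\label{t:lower}
Fix any graph, any $d\ge1$ and $S>0$, and any sequence $i_1,\dots,i_T$, with traffic $N$. Let $C_t=\{\pm d^{-1/2}\}^d$ for all $t$, and let payoffs take values in $\{-1,1\}$. For every randomized algorithm, even one that knows the sequence, there are $u_1,\dots,u_n$ with $L(u_1,\dots,u_n)\le S^2$ and $\|u_i\|\le1/2$ such that
\[
\E\sum_{t=1}^Tr_t\ge\frac{\Psi(N)}{120}.
\]
\end{theorem}

Taking $\delta=1/(2T)$, we see that $\Psi(N)$ is the minimax expected regret of each individual sequence of users, up to logarithmic factors and an additive polylogarithmic term. To this accuracy the order of arrivals does not matter, and knowing them in advance does not help.

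To compare with earlier bounds, put
\[
D_\lambda=\ln\Bigl|I+\frac1\lambda\sum_{t=1}^T\psi_{i_t}\psi_{i_t}^\top\otimes x_tx_t^\top\Bigr|,\qquad
\gamma_\lambda=d\sum_{k=1}^n\ln\Bigl(1+\frac{\mu_k(N)}{d\lambda}\Bigr).
\]
Here $D_1$ is the quantity $\ln|M_T|$ of~\cite{gob}. Averaging over rotations of $\R^d$ and using concavity gives the context-free bound $D_\lambda\le\gamma_\lambda$. If the noise is $\sigma$-sub-Gaussian, Theorem~1 of~\cite{gob} bounds the regret of GOB.Lin, with probability $1-\delta$, by\footnote{We write $2\ln(1/\delta)$ as in~\cite[Theorem~2]{aps}, on which that proof rests. The proof gives the bound for all horizons simultaneously.}
\begin{equation}\label{e:gob}
\mathcal B_T=4\sqrt{T\,D_1\bigl(\sigma^2D_1+2\sigma^2\ln(1/\delta)+S^2\bigr)} .
\end{equation}
The reduction of~\cite{fgmz} has expected regret $O(\sqrt{dT\,\mathrm{Reg}})$, where $\mathrm{Reg}$ bounds the regret of an online regression method. With ridge regression, tuned with knowledge of $N$, this is of order
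\begin{equation}\label{e:sq}
\inf_{\lambda>0}\sqrt{dT\,(\lambda S^2+\gamma_\lambda)} .
\end{equation}
The next result makes $\Psi$ easy to estimate. It also shows that $\Psi$ never exceeds~\eqref{e:sq} by more than a constant factor.

\begin{proposition}\label{p:psi}
Let $N,N'$ be traffic matrices and $T=\tr N$. Then
\begin{enumerate}
\item[(a)] $\Psi(N+N')\le\Psi(N)+\Psi(N')$;
\item[(b)] $\Psi(N)\le d\sum_i\sqrt{N_i}$;
\item[(c)] $\Psi(N)\le\sqrt{T\,(kd^2+S^2\mu_{k+1}(N))}$ for every $k=0,\dots,n$;
\item[(d)] $\Psi(N)\le\sqrt{2dT\,(\lambda S^2+\gamma_\lambda)}$ for every $\lambda>0$.
\end{enumerate}
\end{proposition}

Our notion of optimality takes the worst case over context sets and over payoff distributions on $[-1,1]$. If $\sigma$ is very small or the contexts are degenerate, \eqref{e:gob} may be the better bound. One can have both.

\begin{corollary}\label{c:both}
If $\sigma$ is also known, there is an algorithm whose regret is at most
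$2\min\{c\,\ell^{5/2}(1+\Psi(N)),\,\mathcal B_T\}+2$
with probability at least $1-2\delta$.
\end{corollary}

\section{Examples}\label{s:examples}
We report no experiments. Instead we evaluate the bounds on three instances. In all of them $S^2=n$, the value obtained when all users share one unit vector.

\paragraph{No edges.}
Every feasible point of~\eqref{e:psi} has $\|q_i\|\le\min\{1,d/\sqrt{N_i}\}$, and orthogonal vectors of these lengths are feasible. Hence $\Psi(N)=\sum_i\min\{N_i,d\sqrt{N_i}\}$, the cost of $n$ separate bandits with their own horizons.

\paragraph{Complete graph, even traffic.}
Here $A$ has eigenvalue $1$ once and eigenvalue $n+1$ otherwise. Let $N_i=T/n$ and $T\ge d^2$. Then $\Psi(N)$ is within a factor $2$ of
\[
d\sqrt T+\min\bigl\{T/\sqrt n,\ d\sqrt{nT}\bigr\}.
\]
The upper bound follows from parts (b) and (c) of Proposition~\ref{p:psi}, with $k=1$. For the lower bound, take the $q_i$ either all equal and of length $d/\sqrt T$, or orthogonal and of length $\min\{n^{-1/2},d\sqrt{n/T}\}$. So the network costs as much as one user up to $T=d^2n$, and as much as $n$ unrelated users from $T=d^2n^2$ on.

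\paragraph{Complete graph, a crowd and some regulars.}
Let $n$ be a fourth power, let $d$ be fixed, and let the contexts have unit norm. Every user comes once, and $n^{1/4}$ regulars each come $\sqrt n$ more times, so that $T=n+n^{3/4}$. Apply part (c) with $k=1$ to the first visits, part (b) to the other visits, and then part (a). This gives
\[
\Psi(N)\le\sqrt{(d^2+1)n}+d\sqrt n\le3d\sqrt T .
\]
On the other hand $A^{-1}\succeq I/(n+1)$, so the first visits alone give
\[
\gamma_\lambda\ge D_\lambda\ge n\ln\Bigl(1+\frac1{\lambda(n+1)}\Bigr)\ge\frac{n}{\lambda(n+1)+1}.
\]
Hence $D_1\ge1/3$. Considering $\lambda\le n^{-1/2}$ and $\lambda>n^{-1/2}$ separately, we also get $\lambda S^2+D_\lambda\ge\sqrt n/3$ for all $\lambda$.

Now consider a different traffic on the same graph, in which $\sqrt n$ users come $\sqrt n$ times each. Give these users orthogonal vectors of length $n^{-1/4}$, and give the others zero. This point is feasible, so $\Psi\ge n^{3/4}$ for that traffic. By Theorem~\ref{t:lower}, the minimax regret of the graph is $\Omega(T^{3/4})$. Table~\ref{tab} collects these estimates.

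\begin{table}[h]
\centering
\begin{tabular}{l|l}
Guarantee & Order\\\hline
GOB.Lin, bound~\eqref{e:gob} & $\Omega(T)$\\
Reduction to tuned ridge regression, bound~\eqref{e:sq} & $\Omega(T^{3/4})$\\
Any bound depending only on $G,S,d,T$ & $\Omega(T^{3/4})$\\
GOB.Cascade, Theorem~\ref{t:upper} & $O(\sqrt T\log^{5/2}T)$
\end{tabular}
\caption{Regret guarantees for a crowd with some regulars.}\label{tab}
\end{table}

The example also shows the value of using several accuracies. For $k<n^{1/4}$ we have $\mu_{k+1}(N)\ge\sqrt n/(n+1)$. So even the best spectral cutoff in part (c), applied to the whole traffic at once, gives $\Omega(T^{5/8})$.

We leave open the optimal regret per sequence for small context sets or small noise, and the right power of the logarithm. Some logarithmic factor is to be expected, since a single user with changing context sets and Gaussian noise already costs $\Omega(d\sqrt{T\log T})$~\cite{lwz}.

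\appendix
\section{Appendix}
We first analyze the base learner and the router, and then prove the statements of Section~\ref{s:analysis} in order.

We use one standard consequence of Ville's inequality. Let $\lambda>0$, and suppose that $\ln\E_te^{\lambda(Y_t-\E_tY_t)}\le\lambda^2V_t$, where $V_t$ is known before $x_t$ is drawn. Then, with probability at least $1-\delta'$,
\begin{equation}\label{e:ville}
\sum_{t\le m}(Y_t-\E_tY_t)\le\lambda\sum_{t\le m}V_t+\frac{\ln(1/\delta')}{\lambda}\qquad\text{for all }m.
\end{equation}
If $\lambda Y_t\le1$ we may take $V_t=\E_tY_t^2$, because $e^y\le1+y+y^2$ for $y\le1$. If $|Y_t|\le y_t$ with $y_t$ known before the draw, we may take $V_t=y_t^2/2$ by Hoeffding's lemma.

\subsection{The base learner}
In this subsection $t$ counts the rounds handed to one learner. Whether a round is handed to it is decided before the context is drawn, so~\eqref{e:ville} applies to these rounds. Let $N^{(m)}$ be the traffic of the first $m$ of them, and put
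\[
\mathcal D_m=\sum_{j=1}^n\ln_+\bigl(e\,\mu_j(N^{(m)})/\Lambda\bigr).
\]

\begin{lemma}\label{l:split}
For every $m$,
\[
\sum_{t\le m}\rho_t\rho_t^\top\preceq\Lambda I\qquad\text{and}\qquad
\ln\Bigl|I+\frac1\Lambda\sum_{t\le m}z_tz_t^\top\Bigr|\le3\mathcal D_m .
\]
Moreover, if $\mathcal D_m<1$ then $z_1=\dots=z_m=0$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\sum_t\rho_t\rho_t^\top\preceq\int_0^m\rho(s)\rho(s)^\top ds=B(m)\preceq\Lambda I$.

Let $s_1<\dots<s_k\le m$ be the breakpoints, and let $o_j$ be a unit vector spanning the direction added to $\Pi$ at time $s_j$. Then $O=[o_1,\dots,o_k]$ has orthonormal columns, and every $z_t$ with $t\le m$ lies in its range. Write $\psi(s)=\psi_{i_t}$ on $[t-1,t)$, $K=\sum_{t\le m}\psi_{i_t}\psi_{i_t}^\top$, and $y_j=\mu_j(N^{(m)})/\Lambda$.

Consider the functions $\alpha_j(s)=o_j^\top\rho(s)$ and $\beta_j(s)=o_j^\top\psi(s)$ in $L^2[0,m]$. The Gram matrix of the $\alpha_j$ is $O^\top B(m)O=\Lambda I$, and that of the $\beta_j$ is $O^\top KO$. Also $\alpha_j(s)=\beta_j(s)\ind\{s<s_j\}$. Therefore $\langle\alpha_j,\beta_l\rangle=\langle\alpha_j,\alpha_l\rangle$ for $l\ge j$, and the matrix $P_{jl}=\langle\alpha_j,\beta_l\rangle/\sqrt\Lambda$ is triangular with diagonal entries $\sqrt\Lambda$. Bessel's inequality gives $O^\top KO\succeq P^\top P$, so $|O^\top KO|\ge\Lambda^k$. By eigenvalue interlacing, $\prod_{j\le k}y_j\ge1$. Hence
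\[
k\le\sum_{j\le k}\ln(ey_j)\le\mathcal D_m .
\]
In particular $\mathcal D_m<1$ forces $k=0$, which proves the last claim.

Finally, $z_t=\psi_{i_t}-\rho_t$ gives $\sum_tz_tz_t^\top\preceq2K+2\Lambda I$. Restrict this to the range of $O$ and use interlacing again. The log determinant is then at most
\[
\sum_{j\le k}\ln(3+2y_j)\le k\ln5+\sum_j\ln_+y_j\le3\mathcal D_m .\qedhere
\]
\end{proof}

\begin{lemma}\label{l:explore}
Let $\Delta_t=\hat u_t-u_{i_t}$. Then $\E_tr_t\le4\eta+\|\Delta_t\|_{J_t}^2/(2\eta)$.
\end{lemma}

\begin{proof}
Drop the index $t$. The case $C=\{0\}$ is trivial. Otherwise $\Sigma$ is invertible on the span of $C$, and on this span $J^+=I+\Sigma^+/d$. Let $\bar x$ be the mean of $p$, and let $x^*$ be an optimal context. At the maximizer $p$, no partial derivative of the objective exceeds the $p$-average of the partial derivatives. Hence
\[
\hat u^\top x^*+\frac\eta d\|x^*\|_{\Sigma^+}^2\le\hat u^\top\bar x+\frac\eta d\tr(\Sigma^+\Sigma)\le\hat u^\top\bar x+\eta .
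\]
For every $x$ in the span with $\|x\|\le1$,
\[
|\Delta^\top x|\le\eta\|x\|_{J^+}^2+\frac{\|\Delta\|_J^2}{4\eta}\le\eta+\frac\eta d\|x\|_{\Sigma^+}^2+\frac{\|\Delta\|_J^2}{4\eta}.
\]
Also $\|\bar x\|_{\Sigma^+}^2\le1$, because $\bar x\bar x^\top\preceq\Sigma$. Substituting these bounds in $\E_tr_t=\hat u^\top(x^*-\bar x)-\Delta^\top x^*+\Delta^\top\bar x$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:regress}
With probability at least $1-3\delta'$, for all $m$,
\[
\sum_{t\le m}\|\Delta_t\|_{J_t}^2\le6\Lambda S^2+\bigl(60+384\ln(1/\delta')\bigr)d^2\mathcal D_m .
\]
\end{lemma}

\begin{proof}
Put $w_t=(\rho_t^\top\otimes I_d)\tU$, so that $u_{i_t}=Z_t\tU+w_t$. By Lemma~\ref{l:split}, $\sum_t\|w_t\|^2\le\Lambda S^2$. If $\mathcal D_m<1$, then for $t\le m$ we have $Z_t=0$, $\hat u_t=0$ and $\Delta_t=-w_t$. The claim then follows from $J_t\preceq I$. It remains to treat those $m$ with $\mathcal D_m\ge1$.

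\emph{One step.} Define
\[
v_t=Z_t(\tilde\theta_t-\tU),\quad b_t=\tilde w_t-w_t,\quad \mathcal E_t=\|\Delta_t\|_{J_t}^2+\|b_t\|^2,\quad \Phi_t=\|\theta_t-\tU\|_{H_t}^2 .
\]
Then $\Delta_t=v_t+b_t$ and $\|v_t\|_{J_t}^2\le2\mathcal E_t$. Let $\bar g_t$ and $\bar\kappa_t$ denote $g_t$ and $\kappa_t$ multiplied by $\ind\{\kappa_t\le32d\}$. The pair $(\tilde\theta_t,\tilde w_t)$ is the projection of $(\theta_{t-1},0)$ onto a closed convex set that contains $(\tU,w_t)$. Thus
\[
\|\tilde\theta_t-\tU\|_{H_{t-1}}^2+2\|b_t\|^2\le\Phi_{t-1}+2\|w_t\|^2 .
\]
Expanding the update gives
\[
\Phi_t=\|\tilde\theta_t-\tU\|_{H_{t-1}}^2+\|v_t\|_{J_t}^2-2\bar g_t^\top v_t+\bar\kappa_t .
\]
Since $\|v_t\|_{J_t}^2-2\Delta_t^\top J_tv_t=\|b_t\|_{J_t}^2-\|\Delta_t\|_{J_t}^2$ and $J_t\preceq I$, we obtain
\begin{equation}\label{e:step}
\Phi_t-\Phi_{t-1}\le2\|w_t\|^2-\mathcal E_t+X_t,\qquad X_t=2(J_t\Delta_t-\bar g_t)^\top v_t+\bar\kappa_t .
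\end{equation}

\emph{The mean of $X_t$.} We have $d(I-J_t)\Sigma_t=J_t$ and $|\hat u_t^\top x_t-a_t|\le2$. Therefore
\[
\E_tg_t=J_t\Delta_t,\qquad \E_tg_tg_t^\top\preceq4dJ_t(I-J_t)\preceq4dJ_t,\qquad \|g_t\|\le2d .
\]
By the Cauchy--Schwarz and Markov inequalities,
\begin{align*}
\E_tX_t&=2\E_t\bigl[g_t^\top v_t\,\ind\{\kappa_t>32d\}\bigr]+\E_t\bar\kappa_t\\
&\le2\sqrt{8d\,\mathcal E_t\cdot\frac{\E_t\kappa_t}{32d}}+\E_t\kappa_t\le\frac{\mathcal E_t}4+2\E_t\kappa_t .
\end{align*}

\emph{The fluctuations of $X_t$.} Up to a term known before the draw, $X_t$ is the sum of $-2\bar g_t^\top\Delta_t$, $2\bar g_t^\top b_t$ and $\bar\kappa_t$. We apply~\eqref{e:ville} to each of these with $\lambda=1/(64d^2)$.
\begin{itemize}
\item On $C_t$ we have $|x^\top\Delta_t|\le2$. Hence $\|J_t\Delta_t\|^2\le\|\Delta_t\|_{J_t}^2\le d\|\Delta_t\|_{\Sigma_t}^2\le4d$, and $|2\bar g_t^\top\Delta_t|\le4d(2+2\sqrt d)\le1/\lambda$. So the first term has $V_t\le16d\|\Delta_t\|_{J_t}^2$.
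\item Since $|2\bar g_t^\top b_t|\le4d\|b_t\|$, the second term has $V_t=8d^2\|b_t\|^2$.
\item Since $0\le\bar\kappa_t\le32d\le1/\lambda$, the third term has $V_t\le32d\,\E_t\kappa_t$.
\end{itemize}
The three values of $\lambda V_t$ add up to at most $\mathcal E_t/4+\E_t\kappa_t/2$. So, with probability at least $1-3\delta'$, for all $m$,
\begin{equation}\label{e:X}
\sum_{t\le m}X_t\le\frac12\sum_{t\le m}\mathcal E_t+\frac52\sum_{t\le m}\E_t\kappa_t+192d^2\ln(1/\delta').
\end{equation}

\emph{Summation.} The matrix $H_t$ is known before the draw, so
\[
\E_t\kappa_t\le4d\tr\bigl(H_t^{-1}(H_t-H_{t-1})\bigr)\le4d\ln\frac{|H_t|}{|H_{t-1}|}.
\]
As $H_m\preceq(\Lambda I+\sum_{t\le m}z_tz_t^\top)\otimes I_d$, Lemma~\ref{l:split} yields $\sum_{t\le m}\E_t\kappa_t\le12d^2\mathcal D_m$. Now sum~\eqref{e:step}, and use~\eqref{e:X}, $\Phi_m\ge0$ and $\Phi_0\le\Lambda S^2$. This gives
\[
\frac12\sum_{t\le m}\mathcal E_t\le3\Lambda S^2+30d^2\mathcal D_m+192d^2\ln(1/\delta'),
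\]
which implies the claim when $\mathcal D_m\ge1$.
\end{proof}

\subsection{The router}
The arguments of this subsection are deterministic. Fix a traffic $N$ with $\tr N=T$, and write $\Psi=\Psi(N)$. For $Y\subseteq V$, let $N_Y$ be $N$ with the entries outside $Y$ set to zero, and let $Y^c=V\setminus Y$. We first show that, with hindsight, removing a little traffic leaves few large eigenvalues.

\begin{lemma}\label{l:offline}
Let $0<\eps\le1$, $R\ge\max\{1,8\Psi\}$ and $\bar\Lambda=\ell\eps R/S^2$. There is a set $V'\subseteq V$ such that, with $\mu_j=\mu_j(N_{V'})$,
\[
\sum_{i\notin V'}N_i\le\frac{4\Psi}\eps\qquad\text{and}\qquad
\sum_{j:\,\mu_j\ge\bar\Lambda}\ln\Bigl(1+\frac{\mu_j}{\bar\Lambda}\Bigr)\le\frac{4\ell\eps\Psi}{d^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal Q=\{Q\succeq0:\tr(AQ)\le S^2\}$, a compact convex set. If $Q\in\mathcal Q$ is the Gram matrix of $q_1,\dots,q_n\in\R^n$, put
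\[
h_Q(Y)=d^2\ln\bigl|I+d^{-2}N_Y^{1/2}QN_Y^{1/2}\bigr|=d^2\ln\Bigl|I+d^{-2}\sum_{i\in Y}N_iq_iq_i^\top\Bigr| .
\]
By the first expression, $h$ is continuous and concave in $Q$. By the second, it is monotone and submodular in $Y$, and $h_Q(\emptyset)=0$.

\emph{Step 1: a good set for each $Q$.} For $\beta\in[0,1]^n$ let $\Gamma_\beta=I+d^{-2}\sum_i\beta_iN_iq_iq_i^\top$. By Brouwer's theorem there is a $\beta$ with
\[
\beta_i=\frac{\eps^2}{\max\{\eps^2,\ q_i^\top\Gamma_\beta^{-1}q_i\}}\qquad\text{for all }i .
\]
Write $\Gamma=\Gamma_\beta$ and $\tilde q_i=\sqrt{\beta_i}\,\Gamma^{-1/2}q_i$. The vector $\tilde q_i$ is obtained from $q_i$ by applying $\Gamma^{-1/2}$ and then projecting onto the ball of radius $\eps$. Both maps are $1$-Lipschitz and fix the origin, so $L(\tilde q_1,\dots,\tilde q_n)\le S^2$. Moreover,
\[
\sum_iN_i\tilde q_i\tilde q_i^\top=d^2(I-\Gamma^{-1})\preceq d^2I .
\]
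Thus the $\tilde q_i$ are feasible in~\eqref{e:psi}, and $\sum_iN_i\|\tilde q_i\|\le\Psi$.

Let $Y=\{i:\beta_i=1\}$. Outside $Y$ we have $\|\tilde q_i\|=\eps$, so $\tr N_{Y^c}\le\Psi/\eps$. Since $\|q_i\|\le S$, each eigenvalue $y$ of $\Gamma$ lies in $[1,1+TS^2]$. It therefore satisfies $\ln y\le(1+\ln y)(1-1/y)\le\ell(1-1/y)$. Hence
\[
h_Q(Y)\le d^2\ln|\Gamma|\le\ell d^2\tr(I-\Gamma^{-1})=\ell\sum_iN_i\|\tilde q_i\|^2\le\ell\eps\Psi .
\]
We have shown that $\max_{Q\in\mathcal Q}\min_Y\bigl[h_Q(Y)+\ell\eps^2\tr N_{Y^c}\bigr]\le2\ell\eps\Psi$.

\emph{Step 2: one set for all $Q$.} By the minimax theorem, there is a random set $Y$ with $\E[h_Q(Y)+\ell\eps^2\tr N_{Y^c}]\le2\ell\eps\Psi$ for all $Q\in\mathcal Q$. Let $V'=\{i:\Pr(i\in Y)\ge1/2\}$. Then $\sum_{i\notin V'}N_i\le2\,\E\tr N_{Y^c}\le4\Psi/\eps$. Put $V'_i=V'\cap\{1,\dots,i\}$. Monotonicity and submodularity give
\[
h_Q(Y)\ge h_Q(Y\cap V')\ge\sum_{i\in Y\cap V'}\bigl(h_Q(V'_i)-h_Q(V'_{i-1})\bigr).
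\]
Taking expectations, we find $\E h_Q(Y)\ge h_Q(V')/2$. Therefore
\begin{equation}\label{e:cap}
h_Q(V')\le4\ell\eps\Psi\qquad\text{for all }Q\in\mathcal Q .
\end{equation}

\emph{Step 3: the eigenvalues.} Let $k$ be the number of $j$ with $\mu_j\ge\bar\Lambda$. We may assume $k\ge1$. Let $P$ project onto the corresponding eigenvectors of $A^{-1/2}N_{V'}A^{-1/2}$. Take $Q=\alpha A^{-1/2}PA^{-1/2}$ with $\alpha=\min\{d^2/\bar\Lambda,\,S^2/k\}$. Then $Q\in\mathcal Q$, and
\[
h_Q(V')=d^2\sum_{j\le k}\ln(1+\alpha\mu_j/d^2)\ge(\ln2)\,k\alpha\bar\Lambda .
\]
If $\alpha=S^2/k$, the right side equals $(\ln2)\ell\eps R>4\ell\eps\Psi$, contradicting~\eqref{e:cap}. So $\alpha=d^2/\bar\Lambda$, and~\eqref{e:cap} is the second claim.
\end{proof}

The next lemma is a known property of the loop measure~\cite{lejan}, and we include a short proof. What matters is that one measure serves all $W$. For diagonal $W$ and $\xi\in\R^n$, write $\langle W,\xi\rangle=\sum_iW_{ii}\xi_i$.

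\begin{lemma}\label{l:loops}
There is a measure $\nu$ on $[0,\infty)^n$, depending only on $G$, such that for every diagonal $W\succeq0$ and every measurable $\varphi\ge0$ with $\varphi(0)=0$,
\[
\int\varphi(\langle W,\xi\rangle)\,\nu(d\xi)=\sum_{j=1}^n\int_0^\infty\varphi\bigl(\mu_j(W)\,s\bigr)\frac{e^{-s}}s\,ds .
\]
\end{lemma}

\begin{proof}
Write $A=D-M$, where $M$ is the adjacency matrix and $D$ is diagonal with $D_{ii}=1+\deg(i)$. The matrix $(D+W)^{-1}M$ is nonnegative and has row sums below $1$. Hence
\[
\ln|A+W|=\sum_i\ln(D_{ii}+W_{ii})-\sum_{k\ge1}\frac1k\sum_{(j_1,\dots,j_k)}\ \prod_{l=1}^k\frac1{D_{j_lj_l}+W_{j_lj_l}},
\]
where the inner sum is over closed walks of length $k$. Subtract the same identity for $W=0$. Node $i$ then contributes $\int_0^\infty(1-e^{-W_{ii}s})e^{-D_{ii}s}\,ds/s$. A closed walk contributes
\[
\frac1k\int_{(0,\infty)^k}\bigl(1-e^{-\langle W,\xi\rangle}\bigr)e^{-\langle D,\xi\rangle}\,ds_1\cdots ds_k,\qquad \xi=\sum_ls_le_{j_l}.
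\]
Each contribution is the integral of $1-e^{-\langle W,\xi\rangle}$ against a positive measure that does not depend on $W$. Let $\nu$ be the sum of these measures. Replacing $W$ by $yW$, we get for all $y>0$, with $\mu_j=\mu_j(W)$,
\[
\int\bigl(1-e^{-y\langle W,\xi\rangle}\bigr)\nu(d\xi)=\sum_j\ln(1+y\mu_j)=\sum_j\int_0^\infty(1-e^{-y\mu_js})\frac{e^{-s}}s\,ds .
\]
Differentiate in $y$ and use the uniqueness of Laplace transforms. It follows that, on $(0,\infty)$, the image of $\nu$ under $\xi\mapsto\langle W,\xi\rangle$ has density $\sum_{j:\mu_j>0}e^{-s/\mu_j}/s$. This is the claim.
\end{proof}

\begin{lemma}\label{l:route}
Suppose that GOB.Cascade sees each user $i$ at most $N_i$ times. Then no level overflows in an epoch with $R\ge64\Psi$. Consequently $R\le\max\{1,128\Psi\}$ at all times.
\end{lemma}

\begin{proof}
Level $j_{\max}$ has capacity at least $T$ and cannot overflow. Suppose that level $j-1$ overflows, for some $j\ge1$. At that moment level $j$ has received at most $m=R2^j$ rounds of the epoch and has rejected more than $m/2$ of them. We show that this is impossible.

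Drop the index $j$, so that $m=R/\eps$, and let $W$ be the matrix of the level at that moment. Each round raised the potential by at most $\tau$, so $F_\Lambda(W)\le m\tau$. Take $V'$, $\mu_k$ and $\bar\Lambda$ from Lemma~\ref{l:offline}, and note that $\Lambda=8\ell^2\bar\Lambda$. Call a round received by the level \emph{good} if its user is in $V'$.

Let $\varphi(s)=\min\{1,s^\ell\}$. By Lemma~\ref{l:loops}, for every diagonal $W'\succeq0$,
\[
F_\Lambda(W')=\int\varphi\bigl(\langle W',\xi\rangle/\Lambda\bigr)\,\nu(d\xi).
\]
Fix $\xi$, and call the argument of $\varphi$ its \emph{load}. During the epoch the load rises monotonically from $0$ to $s(\xi)=\langle W,\xi\rangle/\Lambda$. The good rounds contribute at most $s'(\xi)=\langle N_{V'},\xi\rangle/\Lambda$ to this rise. Let $\iota(\xi)$ be the total increase of $\varphi(\text{load})$ in the good rounds. Then $\int\iota\,d\nu$ is the total increase of the potential in those rounds. We bound it by splitting the domain into three parts.

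\emph{Case 1: $s(\xi)\le1/2$.} Here $\iota\le s^\ell$. By Lemma~\ref{l:loops}, the image of $\nu$ under $s(\cdot)$ has density at most $n/s$ on $(0,\infty)$. So this part contributes at most $n\int_0^{1/2}s^{\ell-1}ds\le n2^{-\ell}$.

\emph{Case 2: $s(\xi)>1/2$ and $s'(\xi)\le1/(8\ell)$.} On $[0,s]$ the slope of $\varphi$ is at most $\ell\min\{1,s\}^{\ell-1}\le2\ell\varphi(s)$. So $\iota\le\varphi(s)/4$, and this part contributes at most $F_\Lambda(W)/4\le m\tau/4$.

\emph{Case 3: $s(\xi)>1/2$ and $s'(\xi)>1/(8\ell)$.} Here $\iota\le1$ and $\langle N_{V'},\xi\rangle>\ell\bar\Lambda$. By Lemma~\ref{l:loops}, this part contributes at most
\[
\nu\bigl(\langle N_{V'},\xi\rangle>\ell\bar\Lambda\bigr)=\sum_{k:\,\mu_k>0}\int_{\ell\bar\Lambda/\mu_k}^\infty\frac{e^{-s}}s\,ds .
\]
A term with $\mu_k<\bar\Lambda$ is at most $e^{-\ell}$. Every other term is at most $\ln(1+\mu_k/\bar\Lambda)$, because $e^{-s}\le1/(1+s)$. By Lemma~\ref{l:offline}, the sum is at most $n2^{-\ell}+4\ell\eps\Psi/d^2$.

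Since $\eps\ge1/(2T)$, we have $m\tau=\ell\eps R/d^2\ge1/(2Td^2)$. The choice of $\ell$ then gives $2n2^{-\ell}\le m\tau/8$. Also $4\ell\eps\Psi/d^2=4\tau\Psi/\eps$. Adding the three parts,
\[
\int\iota\,d\nu\le\tau\Bigl(\frac{3m}8+\frac{4\Psi}\eps\Bigr).
\]
Each rejection raises the potential by exactly $\tau$, so at most $3m/8+4\Psi/\eps$ good rounds were rejected. At most $4\Psi/\eps$ rounds are not good. The number of rejections is therefore at most $3m/8+8\Psi/\eps\le m/2$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{t:upper}}
We have $\ell\ge5$ and $j_{\max}\le\ell-1$. No level can overflow once $R\ge T$. So there are at most $\ell$ epochs and at most $\ell^2$ base learners. Apply Lemma~\ref{l:regress} to each of them with $\delta'=\delta/(6\ell^2)$, for which $\ln(1/\delta')\le2\ell$. All the conclusions hold together with probability at least $1-\delta/2$. Assume that they do.

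Consider a level $j\ge1$ at any time in an epoch with budget $R$, and drop the index $j$. For $y\ge1/e$,
\[
f(y)\ge\int_{1/y}^e\frac{e^{-s}}s\,ds\ge e^{-e}\ln(ey),
\]
so $\ln_+(ey)\le16f(y)$ for all $y\ge0$. The learner has played $m\le R/\eps$ rounds, and their traffic is entrywise at most $W$. Hence
\[
d^2\mathcal D_m\le16d^2F_\Lambda(W)\le16d^2\tau R/\eps=16\ell\eps R .
\]
By Lemmas~\ref{l:explore} and~\ref{l:regress}, the sum of $\E_tr_t$ over these rounds is at most
\[
\frac{4\eta R}\eps+\frac{48\ell^3\eps R+16(60+768\ell)\,\ell\eps R}{2\eta}\le1276\,\ell^{3/2}R .
\]
Level $0$ and the round that ends the epoch add at most $2R+2$. So an epoch contributes at most $1276\,\ell^{5/2}R$. Since budgets double, $\sum_{s\le t}\E_sr_s\le2552\,\ell^{5/2}R_t$ for all $t$, where $R_t$ is the budget after round $t$.

Finally, apply~\eqref{e:ville} to $r_t\in[0,2]$ with $\lambda=1/2$ and $V_t=\E_tr_t^2\le2\E_tr_t$. With probability at least $1-\delta/2$, we get $\sum_{s\le t}r_s\le2\sum_{s\le t}\E_sr_s+2\ln(2/\delta)$ for all $t$. Altogether, with probability at least $1-\delta$,
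\begin{equation}\label{e:cert}
\sum_{s\le t}r_s\le c_0\,\ell^{5/2}R_t\qquad\text{for all }t\le T,
\end{equation}
where $c_0$ is a universal constant. Lemma~\ref{l:route} holds for every realization, so we may apply it to the realized traffic. This proves the theorem with $c=128c_0$.\qed

\subsection{Proof of Theorem~\ref{t:lower}}
Let $q_1,\dots,q_n$ attain the maximum in~\eqref{e:psi}. Let $\zeta=(\zeta_1,\dots,\zeta_d)$ consist of independent standard Gaussian vectors in $\R^n$. Define the $k$-th coordinate of $u_i$ by
\[
u_{i,k}=\frac1{2\sqrt d}\tanh\Bigl(\frac{q_i^\top\zeta_k}2\Bigr).
\]
Then $\|u_i\|\le1/2$, so all mean payoffs lie in $[-1/2,1/2]$. Since $\tanh$ is $1$-Lipschitz and vanishes at $0$, we have $\E L(u_1,\dots,u_n)\le S^2/16$. So the set $\mathcal G$ of those $\zeta$ with $L(u_1,\dots,u_n)\le S^2$ has probability at least $15/16$.

Let $\mathcal W_{t,k}$ be the event that $x_{t,k}\,u_{i_t,k}<0$. On the hypercube,
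\begin{equation}\label{e:cube}
r_t=\frac1d\sum_{k=1}^d\tanh\Bigl(\frac{|q_{i_t}^\top\zeta_k|}2\Bigr)\ind\{\mathcal W_{t,k}\}.
\end{equation}
Fix $k$ and a round $t$ with $q_{i_t}\ne0$. Put $o=q_{i_t}/\|q_{i_t}\|$ and $\chi=o^\top\zeta_k$. Let $\zeta'$ be $\zeta$ with $\zeta_k$ replaced by its reflection $\zeta_k-2\chi o$. The map $\zeta\mapsto\zeta'$ is a measure-preserving involution, and it flips the sign of $u_{i_t,k}$. At any user $i$, it changes the mean payoff of any context by at most $|\chi|\,|q_i^\top o|/(2d)$.

For $\pm1$ variables with means $y,y'\in[-1/2,1/2]$, the Kullback--Leibler divergence is at most $(y-y')^2/(1-y'^2)\le\frac43(y-y')^2$. Let $P_\zeta$ be the law of the whole interaction given $\zeta$. By the chain rule and the second constraint in~\eqref{e:psi},
\[
\mathrm{KL}(P_\zeta\,\|\,P_{\zeta'})\le\frac43\cdot\frac{\chi^2}{4d^2}\sum_iN_i(q_i^\top o)^2\le\frac{\chi^2}3 .
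\]
If $0<|\chi|\le1$, Pinsker's inequality bounds the total variation distance by $1/2$. The correct signs of $x_{t,k}$ under $\zeta$ and $\zeta'$ are opposite. So in this case $\Pr(\mathcal W_{t,k}\mid\zeta)+\Pr(\mathcal W_{t,k}\mid\zeta')\ge1/2$.

The event $\mathcal A=\{1/2\le|\chi|\le1,\ \zeta\in\mathcal G,\ \zeta'\in\mathcal G\}$ is invariant under the reflection, and $\Pr(\mathcal A)\ge0.299-1/8>1/6$. Therefore $\Pr(\mathcal A\cap\mathcal W_{t,k})\ge\Pr(\mathcal A)/4\ge1/24$. On $\mathcal A$, the hyperbolic tangent in~\eqref{e:cube} is at least $\tanh(\|q_{i_t}\|/4)\ge\|q_{i_t}\|/5$, because $\|q_{i_t}\|\le1$. Summing over $k$ and $t$,
\[
\E\Bigl[\ind\{\zeta\in\mathcal G\}\sum_tr_t\Bigr]\ge\frac1{120}\sum_t\|q_{i_t}\|=\frac{\Psi(N)}{120}.
\]
Hence some $\zeta\in\mathcal G$ has expected regret at least $\Psi(N)/120$.\qed

\subsection{Proofs of Proposition~\ref{p:psi} and Corollary~\ref{c:both}}
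\begin{proof}[Proof of Proposition~\ref{p:psi}]
A point that is feasible for $N+N'$ is feasible for $N$ and for $N'$, which gives (a). The second constraint implies $N_i\|q_i\|^2\le d^2$, which gives (b).

For (c), let $Q$ be the Gram matrix of a feasible point. By Cauchy--Schwarz, $\sum_iN_i\|q_i\|\le\sqrt{T\tr(NQ)}$. Put $Q'=A^{1/2}QA^{1/2}$, and let $K=A^{-1/2}NA^{-1/2}=\sum_j\mu_jo_jo_j^\top$ with orthonormal $o_j$. Then $\tr(NQ)=\sum_j\mu_j\,o_j^\top Q'o_j$. Each term is at most $d^2$, because $K^{1/2}Q'K^{1/2}$ has the same nonzero eigenvalues as $\sum_iN_iq_iq_i^\top$. The terms with $j>k$ add up to at most $\mu_{k+1}\tr Q'\le\mu_{k+1}S^2$.

For (d), apply (c) with $k$ equal to the number of $\mu_j$ exceeding $d\lambda$. Then $\mu_{k+1}\le d\lambda$ and $kd\ln2\le\gamma_\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:both}]
Run GOB.Cascade and GOB.Lin side by side, each seeing only the rounds given to it. Each has an observable, nondecreasing certificate: the right side of~\eqref{e:cert} for the first, and~\eqref{e:gob} evaluated on its own rounds for the second. Give each round to the algorithm whose certificate is currently smaller. Both analyses allow adaptive inputs. So, with probability at least $1-2\delta$, each certificate bounds the regret of its algorithm at all times.

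Just before an algorithm's last round, its regret was at most the certificate of the other algorithm. The total regret is therefore at most twice either final certificate, plus $2$. The first certificate is at most $c\,\ell^{5/2}(1+\Psi(N))$ by Lemma~\ref{l:route}, applied to the traffic $N$ of all $T$ rounds. The second is at most $\mathcal B_T$, since~\eqref{e:gob} can only grow when rounds are added.
\end{proof}

\end{document}
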